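\documentclass{amsart}
\usepackage{amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dx}{\,\mathrm{d}}

\begin{document}

\title[Sharp non-uniform bounds for exchangeable pairs]{Sharp non-uniform Berry--Esseen bounds for exchangeable pairs with applications to combinatorial sums and the mean-field $N$-vector models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 60F05}
\keywords{Stein's method, Exchangeable pair, Non-uniform bound, Weighted Kolmogorov distance, Combinatorial central limit theorem, Mean-field $N$-vector model}

\begin{abstract}
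For an integrable exchangeable pair $(W,W')$, we bound the weighted Kolmogorov distance from $W$ to the normal law by a local variance term, a jump term and a regression remainder term. The weight is regular, with growth between $(1+|z|)^2$ and roughly $e^{z^2/4}$. A converse inequality shows that the variance term is equivalent to the distance, up to the other two terms. As a consequence, the factor $(1+\E|W|^{2p})(1+|z|)^{-p}$, $p\ge1$, in the theorem of Th\`anh and Tu [C. R. Math. 363, 2025, 757--776] improves to $(1+\E|W|^{2p})^{1/2}(1+|z|)^{-p-1}$, and the exponent $p+1$ becomes $p+2$ under linear regression. Both exponents are optimal. We also prove the Nagaev--Bikelis inequality for Hoeffding's combinatorial sums with deterministic entries, which gives the factor $(1+|z|)^{-3}$ in Bolthausen's third-moment bound. For the squared length of the total spin in the supercritical mean-field $N$-vector models, we obtain a bound with Gaussian decay in $z$.
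\end{abstract}

\maketitle

\section{Introduction and the main result}\label{sec.intro}

Stein's method \cite{stein} converts an approximate integration-by-parts identity for a random variable into a bound on its distance from the normal law. Exchangeable pairs are one of the main sources of such identities under dependence; see Chen et al.\ \cite{cgs} for an account.

Let $(W,W')$ be an \emph{exchangeable pair}, that is, $(W,W')$ has the same law as $(W',W)$. Assume that $\E|W|<\infty$ and that
\begin{equation}\label{reg}
\E(W'|W)=(1-\tau)W+R
\end{equation}
for a constant $\tau>0$ and a random variable $R=R(W)$. Write $\Delta=W-W'$ and
\[
D(z)=\PP(W\le z)-\Phi(z),
\]
where $\Phi$ is the standard normal distribution function. When $\E W^2<\infty$, put
\[
\delta_1=\Big\|1-\frac1{2\tau}\E(\Delta^2|W)\Big\|_2,\qquad \delta_2=\frac{\|R\|_2}{\tau},
\]
where $\|X\|_2=\sqrt{\E X^2}$.

Uniform bounds on $D$ under \eqref{reg} were proved by Eichelsbacher and L\"owe \cite{el} and by Shao and Zhang \cite{sz}, among others. Liu et al.\ \cite{llwc} gave a non-uniform version of the Shao--Zhang bound with the factor $1/(1+|z|)$. For related work, see \cite{be,eich,ss} and Remark \ref{rem.L1}. Arbitrary polynomial decay, with a remainder $R$ and unbounded $\Delta$, is provided by Theorem 1.2 of Th\`anh and Tu \cite{tt}.

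\begin{theorem}[Th\`anh and Tu \cite{tt}]\label{thm.tt}
Let $p\ge1$ and $a>0$, and let \eqref{reg} hold with $0<\tau<1$. Then for all $z\in\R$,
\begin{equation}\label{tt.bound}
|D(z)|\le \frac{C(p)(1+\E|W|^{2p})}{(1+|z|)^p}\left(\delta_1+\delta_2+a+\frac{a^3}{\tau}+\frac{\sqrt{\E\Delta^4\one(|\Delta|>a)}}{\tau}\right).
\end{equation}
\end{theorem}

The sequel \cite{tt2} extends this to non-normal limits and tracks the dependence of the constant on $p$, with the same power of $1+|z|$.

To obtain the factor $(1+|z|)^{-3}$ from \eqref{tt.bound}, one needs six moments of $W$. For independent sums, three moments suffice by the theorems of Nagaev \cite{nagaev} and Bikelis \cite{bikelis}; see Chen and Shao \cite{cs} for a proof by Stein's method. Liu et al.\ \cite[Remark 2.3]{llwc} point out that their general bound does not directly reach this classical result either. The loss comes from separating the error terms from the tail of $W$ by the Cauchy--Schwarz inequality. We avoid it by testing the conditional variance, with its sign, on intervals of length about $1/(1+|t|)$ near each point $t$.

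For $t\in\R$, let $\ell_t=1/(1+|t|)$ and $I_t=[t-\ell_t,t+\ell_t]$. Define the variance, jump and remainder terms by
\begin{align*}
V(t)&=\sup_{I\subset I_t}\left|\E\left[\Big(1-\frac{\Delta^2}{2\tau}\one(|\Delta|\le\ell_t)\Big)\one(W\in I)\right]\right|,\\
J(t)&=\frac1\tau\E\big[\Delta\min\{\Delta,\ell_t\}\one(W'\le t<W)\big],\\
\Gamma(t)&=\frac{\ell_t}{\tau}\Big(\big|\E R\one(W>|t|)\big|+\big|\E R\one(W\le-|t|)\big|\Big).
\end{align*}
Here and below, $I$ ranges over intervals of the form $(x,y]$.

Let $\kappa\ge2$. A \emph{$\kappa$-weight} is an even, positive, locally absolutely continuous function $w$ such that $w(0)=1$ and
\begin{equation}\label{weight}
\frac{2}{1+t}\le\frac{w'(t)}{w(t)}\le\kappa+\frac t2\quad\text{for almost all }t>0.
\end{equation}
Examples are $(1+|t|)^p$ with $2\le p\le\kappa$, and $(1+|t|)^2e^{ct^2}$ with $0\le c\le1/4$. We write $\|g\|_w=\sup_{t\in\R}w(t)|g(t)|$. Our main theorem needs no moment of $W$ beyond the first.

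\begin{theorem}\label{thm.main}
Let $(W,W')$ be an exchangeable pair with $\E|W|<\infty$ satisfying \eqref{reg}, and let $w$ be a $\kappa$-weight. Then for all $z\in\R$,
\begin{equation}\label{main.upper}
|\PP(W\le z)-\Phi(z)|\le\frac{C(\kappa)}{w(z)}\big(\|V\|_w+\|J\|_w+\|\Gamma\|_w\big).
\end{equation}
Conversely,
\begin{equation}\label{main.lower}
\|V\|_w\le C(\kappa)\big(\|D\|_w+\|J\|_w+\|\Gamma\|_w\big).
\end{equation}
\end{theorem}

Thus, along a sequence of pairs with $\|J\|_w+\|\Gamma\|_w=O(\varepsilon_n)$, the bound $\|D\|_w=O(\varepsilon_n)$ holds \emph{if and only if} $\|V\|_w=O(\varepsilon_n)$. In terms of the usual $L^2$ quantities, Theorem \ref{thm.main} gives the following sharp form of Theorem \ref{thm.tt}.

\begin{theorem}\label{thm.L2}
Let $p\ge1$, and let $(W,W')$ be an exchangeable pair satisfying \eqref{reg} with $M=1+\E|W|^{2p}<\infty$. Let $\Delta^*\ge|\Delta|$ be a symmetric function of $(W,W')$ with $\E|\Delta\Delta^*|<\infty$, and put $\delta_3=\|\E(\Delta\Delta^*|W)\|_2/\tau$. Then for all $z\in\R$,
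\begin{equation}\label{L2.bound}
|\PP(W\le z)-\Phi(z)|\le C(p)\sqrt M\left(\frac{\delta_1+\delta_3}{(1+|z|)^{p+2}}+\frac{\delta_2}{(1+|z|)^{p+1}}\right).
\end{equation}
For every $a>0$, the same bound holds with $\delta_3$ replaced by
\[
\delta_3(a)=a+\frac1\tau\big\|\E\big(\Delta^2\one(|\Delta|>a)\,|\,W\big)\big\|_2 .
\]
\end{theorem}

By Jensen's inequality, $\delta_3(a)\le a+\sqrt{\E\Delta^4\one(|\Delta|>a)}/\tau$. Hence Theorem \ref{thm.L2} contains Theorem \ref{thm.tt}. It gains one power of $1+|z|$ in general and two when $R=0$, replaces $M$ by $\sqrt M$, and removes the term $a^3/\tau$. Remark \ref{rem.sharp} shows that the exponents $p+1$ and $p+2$ and the power $1/2$ of $M$ are all optimal.

We give two applications. The first uses the local form of Theorem \ref{thm.main} to prove the Nagaev--Bikelis inequality for combinatorial sums with deterministic entries. The second improves the polynomial decay obtained in \cite{tt} for the supercritical mean-field $N$-vector models to Gaussian decay.

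Two ingredients of the proofs are known. The crossing identity \eqref{flux} is the exchangeable-pair formula for the zero-bias density of Goldstein and Reinert \cite{gr}, written with a remainder. The symmetric majorant $\Delta^*$ is due to Shao and Zhang \cite{sz}. The new steps are the two-sided local estimate of Lemma \ref{lem.local}, the comparison in Lemma \ref{lem.compare}, and their combination with the tail bound \eqref{tail}.

The letters $C$ and $c$ stand for positive constants which may differ between occurrences; their permitted dependence is shown in parentheses or stated in the text. We write $\varphi=\Phi'$ and $\bar\Phi=1-\Phi$.

Section \ref{sec.proof} states four lemmas and deduces Theorems \ref{thm.main} and \ref{thm.L2} from them. Section \ref{sec.appl} contains the applications. Appendix \ref{sec.app} gives two remarks on optimality and proves the lemmas.

\section{Proof of main result}\label{sec.proof}

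For an integrable random variable $W$, define
\[
m(t)=\begin{cases}\E W\one(W>t),&t\ge0,\\ -\E W\one(W\le t),&t<0,\end{cases}
\]
and
\[
\nu(I)=\PP(W\in I)-\int_I m(s)\dx s,\qquad A(t)=\sup_{I\subset I_t}|\nu(I)|.
\]
If $W$ is standard normal, then $m=\varphi$ and $\nu=0$.

The following lemmas are proved in Appendix \ref{sec.app}. The first one records the regularity of weights.

\begin{lemma}\label{lem.weight}
Let $w$ be a $\kappa$-weight. If $s\in I_t$, then $1/3\le\ell_s/\ell_t\le3$ and $1/C(\kappa)\le w(s)/w(t)\le C(\kappa)$. Moreover,
\begin{equation}\label{growth}
\Big(\frac{1+s}{1+t}\Big)^2\le\frac{w(s)}{w(t)}\le C(\kappa)e^{(s^2-t^2)/3},\qquad 0\le t\le s.
\end{equation}
\end{lemma}

The second lemma involves only the law of $W$.

\begin{lemma}\label{lem.local}
For every integrable $W$ and every $\kappa$-weight $w$,
\[
\|D\|_w\le C(\kappa)\big(\|A\|_w+|\E W|\big)\quad\text{and}\quad\|A\|_w\le C(\kappa)\|D\|_w.
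\]
\end{lemma}

The third lemma expresses $A$ through the pair.

\begin{lemma}\label{lem.compare}
Under the assumptions of Theorem \ref{thm.main}, we have $|\E W|\le\Gamma(0)$, and for all $t\in\R$,
\begin{align}
|V(t)-A(t)|&\le12\sup_{s\in I_t}J(s)+6\sup_{s\in I_t}\Gamma(s),\label{VA}\\
J(t)&\le\ell_tm(t)+\Gamma(t).\label{Jm}
\end{align}
\end{lemma}

For the last lemma, let $G(t)=\PP(|W|\ge t)$ for $t\in\R$, and for $t\ge0$ let
\[
\eta(t)=\sqrt M\left(\frac{\delta_1}{(1+t)^{p+2}}+\frac{\delta_2}{(1+t)^{p+1}}\right),\qquad \zeta(t)=\frac1{(1+t)^{2p+4}}+\eta(t).
\]

\begin{lemma}\label{lem.L2}
Under the assumptions of Theorem \ref{thm.L2}, for all $t\in\R$,
\begin{align}
V(t)+J(t)&\le(\delta_1+5\delta_3)\sqrt{G(|t|-2)},\label{VJ}\\
\Gamma(t)&\le2\ell_t\delta_2\sqrt{G(|t|)},\label{Gam}\\
G(|t|)&\le C(p)\zeta(|t|).\label{tail}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm.main}]
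By \eqref{VA} and Lemma \ref{lem.weight},
\[
\|V-A\|_w\le C(\kappa)\big(\|J\|_w+\|\Gamma\|_w\big).
\]
Also $|\E W|\le\Gamma(0)\le\|\Gamma\|_w$. The two inequalities of Lemma \ref{lem.local} now give \eqref{main.upper} and \eqref{main.lower}, respectively.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.L2}]
Constants in this proof depend only on $p$. By Markov's inequality, $G(|t|)\le CM(1+|t|)^{-2p}$. So \eqref{Gam} gives $\Gamma(t)\le C\eta(|t|)$.

We bound $V+J$ in two ways. By \eqref{tail} and $p+1\ge2$,
\[
m(s)\le|s|G(|s|)+\int_{|s|}^\infty G(u)\dx u\le C(1+|s|)\zeta(|s|).
\]
Also $\PP(W\in I_t)\le G(|t|-2)\le C\zeta(|t|)$. Hence $A(t)\le C\zeta(|t|)$, and \eqref{Jm} and \eqref{VA} yield
\begin{equation}\label{way1}
V(t)+J(t)\le C\zeta(|t|).
\end{equation}
On the other hand, \eqref{VJ} yields
\begin{equation}\label{way2}
V(t)+J(t)\le C(\delta_1+\delta_3)\sqrt{\zeta(|t|)}.
\end{equation}
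Use \eqref{way1} when $\eta(|t|)\ge(1+|t|)^{-2p-4}$, and \eqref{way2} otherwise. In both cases,
\[
V(t)+J(t)+\Gamma(t)\le C\rho(t),\qquad \rho(t):=\sqrt M\left(\frac{\delta_1+\delta_3}{(1+|t|)^{p+2}}+\frac{\delta_2}{(1+|t|)^{p+1}}\right).
\]
If $\rho(0)=0$, then $D=0$ by \eqref{main.upper}. Otherwise let $w=\rho(0)/\rho$. For $t>0$, the logarithmic derivative of $w$ lies between $(p+1)/(1+t)$ and $(p+2)/(1+t)$. So $w$ is a $(p+2)$-weight, and \eqref{main.upper} gives \eqref{L2.bound}.

We turn to the statement about $\delta_3(a)$. If $a>1$, it follows from
\[
|D(z)|\le G(|z|)+\bar\Phi(|z|)\le C\zeta(|z|).
\]
Let $a\le1$, and take $\Delta^*=\max\{a,|\Delta|\}$. Then $\Delta\Delta^*=a\Delta+\Delta(|\Delta|-a)_+$. Since $\E(\Delta|W)=\tau W-R$,
\[
\delta_3\le a\|W\|_2+a\delta_2+\delta_3(a)-a.
\]
By exchangeability, $\E\Delta^2=2\E\Delta W=2\tau\E W^2-2\E RW$. Hence $\E W^2\le1+\delta_1+\delta_2\|W\|_2$, which implies $\|W\|_2\le1+\delta_1+\delta_2$. Thus $\delta_3\le\delta_3(a)+\delta_1+2\delta_2$, and \eqref{L2.bound} finishes the proof.
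\end{proof}

\section{Applications}\label{sec.appl}

\subsection{Combinatorial sums}\label{subsec.comb}

Let $n\ge2$. Call a real array $(a_{ij})_{1\le i,j\le n}$ \emph{standardized} if all its row and column sums vanish and $\sum_{i,j}a_{ij}^2=n-1$. For a uniform random permutation $\pi$ of $\{1,\dots,n\}$, Hoeffding's statistic
\[
W=\sum_{i=1}^na_{i\pi(i)}
\]
then has mean $0$ and variance $1$. Every non-degenerate statistic of this type can be put in this form by centering and scaling.

Bolthausen \cite{bolt} proved that $\sup_z|D(z)|\le Cn^{-1}\sum_{i,j}|a_{ij}|^3$. Chen and Fang \cite{cf} obtained an explicit constant and allowed random entries, and Frolov \cite{frolov} gave uniform bounds without third moments. Non-uniform bounds were studied by Neammanee and coauthors; see \cite{sns} and its references. To the best of our knowledge, the full analogue \eqref{comb.bikelis} of the Nagaev--Bikelis inequality is new.

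\begin{theorem}\label{thm.comb}
Let $p\ge2$, and let $w$ be a $p$-weight with $w'(t)/w(t)\le p/(1+t)$ for almost all $t>0$. Then for every standardized array and all $z\in\R$,
\begin{equation}\label{comb.general}
|\PP(W\le z)-\Phi(z)|\le\frac{C(p)}{n\,w(z)}\sum_{i,j}\min\{|a_{ij}|^3,1\}\,w(a_{ij}).
\end{equation}
In particular, with an absolute constant $C$,
\begin{equation}\label{comb.bikelis}
|\PP(W\le z)-\Phi(z)|\le\frac Cn\sum_{i,j}\min\left\{\frac{a_{ij}^2}{(1+|z|)^2},\frac{|a_{ij}|^3}{(1+|z|)^3}\right\},
\end{equation}
and for $p\ge3$,
\begin{equation}\label{comb.p}
|\PP(W\le z)-\Phi(z)|\le\frac{C(p)}{n(1+|z|)^p}\sum_{i,j}\big(|a_{ij}|^3+|a_{ij}|^p\big).
\end{equation}
\end{theorem}

We estimate the three terms of Theorem \ref{thm.main} by a weighted form of Bolthausen's smoothing and induction \cite{bolt}. The coupling is of the kind used in \cite{bolt} and by Goldstein \cite{goldstein}.

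\begin{proof}
Inequality \eqref{comb.bikelis} follows from \eqref{comb.general} with $p=3$ and $w(t)=(1+|t|)^2\min\{1+|t|,1+|z|\}$. Inequality \eqref{comb.p} follows with $w(t)=(1+|t|)^p$. So it suffices to prove \eqref{comb.general}. Constants below depend only on $p$.

Put
\[
g(x)=\min\{|x|^3,1\}w(x),\qquad g_0(x)=\min\{|x|^3,x^2\},
\]
\[
\Lambda=\frac1n\sum_{i,j}g(a_{ij}),\qquad\gamma=\frac1n\sum_{i,j}g_0(a_{ij}).
\]
The assumptions on $w$ have the following consequences. If $1+|y|\le L(1+|x|)$ with $L\ge1$, then $w(y)\le L^pw(x)$. Also $g_0\le g$, $g(2x)\le Cg(x)$, and $g(x)/x$ is nondecreasing on $(0,\infty)$. If $X$ is a random variable with $u=\E|X|\in(0,\infty)$, then
\[
\E g(X)\ge\frac{g(u/2)}{u/2}\E|X|\one(|X|\ge u/2)\ge g(u/2).
\]
Therefore
\begin{equation}\label{jensen}
g(\E X)\le C\E g(X).
\end{equation}
The entries with $|a_{ij}|\le1/(2\sqrt n)$ contribute at most $1/4$ to $n^{-1}\sum a_{ij}^2\ge1/2$. Hence
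\begin{equation}\label{gamma.low}
\Lambda\ge\gamma\ge\frac1{8\sqrt n}.
\end{equation}

\smallskip
\emph{Step 1: the coupling.}
Let $\pi_0$ be a uniform permutation. Independently, let $\theta=(i_1,i_2,j_1,j_2)$ be uniform subject to $i_1\ne i_2$ and $j_1\ne j_2$. Form $\pi$ from $\pi_0$ by exchanging the values $\pi_0(i_1)$ and $j_1$, and then exchanging the current value at $i_2$ and the value $j_2$. Given $\theta$, the permutation $\pi$ is uniform subject to $\pi(i_1)=j_1$ and $\pi(i_2)=j_2$. So $\pi$ is uniform and independent of $(i_1,i_2)$.

Let $\pi'=\pi\circ(i_1\,i_2)$, and let $W_0,W,W'$ be the statistics of $\pi_0,\pi,\pi'$. Then $(W,W')$ is exchangeable, and
\[
\Delta=a_{i_1j_1}+a_{i_2j_2}-a_{i_1j_2}-a_{i_2j_1}
\]
is independent of $W_0$. Since
\[
\E(\Delta|\pi)=\frac{2W}n+\frac{2W}{n(n-1)},
\]
condition \eqref{reg} holds with $\tau=2/(n-1)$ and $R=0$. In particular, $\E\Delta^2=2\tau$.

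Set $i_3=\pi_0^{-1}(j_1)$, $i_4=\pi_0^{-1}(j_2)$, $j_3=\pi_0(i_1)$ and $j_4=\pi_0(i_2)$. Let $\mathcal G$ be the $\sigma$-field generated by these eight indices. Put $\mathcal R=\{i_1,\dots,i_4\}$ and $\mathcal C=\{j_1,\dots,j_4\}=\pi_0(\mathcal R)$. The three permutations agree off $\mathcal R$. Given $\mathcal G$, their common restriction is a uniform bijection from $\mathcal R^c$ to $\mathcal C^c$. Define
\[
S=\sum_{i\notin\mathcal R}a_{i\pi_0(i)},\qquad Y=\sum_{r,s=1}^4|a_{i_rj_s}|.
\]
The variables $W_0-S$, $W-S$, $W'-S$ and $\Delta$ are $\mathcal G$-measurable and at most $Y$ in absolute value. The construction is invariant in law under separate relabellings of the rows and of the columns. So each $(i_r,j_s)$ is uniform on $\{1,\dots,n\}^2$, and
\begin{equation}\label{Ymom}
\frac1\tau\E g(Y)\le C\Lambda,\qquad\frac1\tau\E g_0(Y)\le C\gamma.
\end{equation}

\smallskip
\emph{Step 2: a crude bound.}
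The function $v(x)=w(x)/(1+|x|)^2$ is nondecreasing in $|x|$, and satisfies $v\ge1$ and $v(2x)\le Cv(x)$. Let $f(x)=\int_0^xv(s)\dx s$, so that $xf(x)\ge cx^2v(x)$. Then
\[
c\,\E W^2v(W)\le\E Wf(W)=\frac1{2\tau}\E\Delta\big(f(W)-f(W')\big)\le\frac C\tau\E\Delta^2\big(v(W_0)+v(Y)\big).
\]
Now $\Delta$ is independent of $W_0$, and $\Delta^2v(Y)\le v(1)\Delta^2+g(Y)$. So \eqref{Ymom} gives
\[
\E W^2v(W)\le C\big(\E v(W)+\Lambda\big).
\]
For $L>0$ we have $\E v(W)\le v(L)+L^{-2}\E W^2v(W)$. Taking $L=L(p)$ large gives $\E W^2v(W)\le C(1+\Lambda)$, and hence $\E w(W)\le C(1+\Lambda)$. By Markov's inequality,
\begin{equation}\label{crude}
\|D\|_w\le C(1+\Lambda).
\end{equation}

Let $c_n$ be the supremum of $\|D\|_w/\Lambda$ over all standardized arrays of order at most $n$. It is finite by \eqref{gamma.low} and \eqref{crude}. In Steps 3 and 4 we assume that $\gamma\le\gamma_0$, where
\[
\gamma_0=\min\{\gamma_1,K^{-2}\}.
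\]
Here $\gamma_1$ is a small absolute constant, and $K\ge1$ is chosen in Step 5. The constants $C$ do not depend on $K$. Put
\[
h=K\gamma\le1/K,\qquad Q=h+c_n\Lambda.
\]

\smallskip
\emph{Step 3: a non-uniform concentration inequality.}
Condition on $\mathcal G$. The subarray indexed by $\mathcal R^c\times\mathcal C^c$ has order $n'\in[n-4,n-2]$. Let $\alpha_i$, $\beta_j$ and $\bar a$ be its row means, column means and overall mean, and put $b_{ij}=a_{ij}-\alpha_i-\beta_j+\bar a$. The conditional mean and variance of $S$ are $\mu=n'\bar a$ and $\sigma^2=\sum b_{ij}^2/(n'-1)$.

The full array has zero row and column sums, so
\[
\mu=\frac1{n'}\sum_{i\in\mathcal R,\,j\in\mathcal C}a_{ij},\qquad\alpha_i=-\frac1{n'}\sum_{j\in\mathcal C}a_{ij},\qquad\beta_j=-\frac1{n'}\sum_{i\in\mathcal R}a_{ij}.
\]
By the Cauchy--Schwarz inequality, $|\mu|\le4\sqrt n/n'$ and $n'\sum\alpha_i^2+n'\sum\beta_j^2\le8n/n'$. At most $8n$ entries were deleted, and $x^2\le\gamma^{2/3}+\gamma^{-1/3}g_0(x)$. So the squares of the deleted entries sum to at most $9n\gamma^{2/3}$. With all sums taken over the subarray,
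\[
\sum b_{ij}^2=\sum a_{ij}^2-n'\sum\alpha_i^2-n'\sum\beta_j^2+\mu^2\le\sum a_{ij}^2.
\]
It follows that
\[
n-1-9n\gamma^{2/3}-8n/n'\le(n'-1)\sigma^2\le n-1.
\]
By \eqref{gamma.low}, $n\ge1/(64\gamma_1^2)$. We can therefore fix $\gamma_1$ so that $n\ge8$, $|\mu|\le1$ and $1/2\le\sigma\le2$.

The array $(b_{ij}/\sigma)$ is standardized, and its statistic is $(S-\mu)/\sigma$. Applying \eqref{jensen} to the averages $\alpha_i$, $\beta_j$ and $\bar a$ gives $\sum g(b_{ij}/\sigma)/n'\le C\Lambda$. By the definition of $c_n$,
\[
\big|\PP(S\le x|\mathcal G)-\Phi((x-\mu)/\sigma)\big|\le Cc_n\Lambda/w(x).
\]
Also $|D(x)|\le c_n\Lambda/w(x)$. Consequently, for all $x\in\R$,
\begin{equation}\label{conc}
\PP(|S-x|\le h\,|\,\mathcal G)\le\frac{CQ}{w(x)},\qquad\PP(|W-x|\le h)\le\frac{CQ}{w(x)}.
\end{equation}

Let $U$ be uniform on $[-1,1]$ and independent of everything else. For a random variable $X$, write $\widetilde X=X+hU$. By \eqref{conc}, both the density of $\widetilde W_0$ and the conditional density of $\widetilde S$ given $\mathcal G$ are bounded at $x$ by
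\begin{equation}\label{density}
\frac{CQ}{h\,w(x)}.
\end{equation}

\smallskip
\emph{Step 4: the three error terms.}
The pair $(\widetilde W,\widetilde W')$ is exchangeable and has difference $\Delta$. It satisfies \eqref{reg} with the same $\tau$ and with remainder $\tau h\E(U|\widetilde W)$. Let $V,J,\Gamma$ refer to this pair.

Since $\E U\one(W>t)=0$ and $\E U=0$,
\[
|\E U\one(\widetilde W\le t)|=|\E U\one(\widetilde W>t)|\le\PP(|W-t|\le h).
\]
So \eqref{conc} gives $\|\Gamma\|_w\le ChQ\le CQ/K$.

Fix $t$, and let $E_t=\{Y\le(1+|t|)/2\}\in\mathcal G$. On $E_t$, every $x$ with $|x-t|\le Y+1$ satisfies $1+|t|\le4(1+|x|)$, and hence $w(x)\ge cw(t)$. Off $E_t$, the monotonicity of $g(x)/x$ gives $\ell_tY\le Cg(Y)/w(t)$. By \eqref{Ymom},
\begin{equation}\label{big}
\frac{\ell_t}\tau\E Y\one(E_t^c)\le\frac{C\Lambda}{w(t)}.
\end{equation}

Given $\mathcal G$, the event $\{\widetilde W'\le t<\widetilde W\}$ confines $\widetilde S$ to an interval of length $|\Delta|$ inside $[t-Y,t+Y]$. By \eqref{density}, \eqref{big} and \eqref{Ymom},
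\[
w(t)J(t)\le\frac{CQ}{h\tau}\E g_0(Y)+C\Lambda\le C\Big(\frac QK+\Lambda\Big).
\]

To bound $V(t)$, let $I\subset I_t$ and $\xi=\Delta^2\one(|\Delta|\le\ell_t)/(2\tau)$. The variable $\widetilde W_0$ is independent of $\xi$ and has the law of $\widetilde W$. Therefore
\begin{equation}\label{split}
\E(1-\xi)\one(\widetilde W\in I)=(1-\E\xi)\PP(\widetilde W_0\in I)+\E\xi\big(\one(\widetilde W_0\in I)-\one(\widetilde W\in I)\big).
\end{equation}
We have
\[
0\le1-\E\xi=\frac1{2\tau}\E\Delta^2\one(|\Delta|>\ell_t)\le\frac{C\gamma}{\ell_t},\qquad\PP(\widetilde W_0\in I)\le\frac{CQ\ell_t}{h\,w(t)}.
\]
So the first term on the right of \eqref{split} is at most $CQ/(Kw(t))$.

In the second term, the indicators differ only when $\widetilde S$ lies in the symmetric difference of two $\mathcal G$-measurable translates of $I$, each shifted by at most $Y$. This set has Lebesgue measure at most $4\min\{Y,1\}$ and lies within distance $Y+1$ of $t$. On $E_t$ we use \eqref{density} and $\xi\le Y^2/\tau$. Off $E_t$ we use $\xi\le\ell_tY/\tau$ and \eqref{big}. The second term is thus at most
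\[
\frac{CQ}{h\tau w(t)}\E g_0(Y)+\frac{C\Lambda}{w(t)}\le\frac C{w(t)}\Big(\frac QK+\Lambda\Big)
\]
in absolute value. Since $Q/K=\gamma+c_n\Lambda/K$, we have shown that
\begin{equation}\label{three}
\|V\|_w+\|J\|_w+\|\Gamma\|_w\le C(1+c_n/K)\Lambda.
\end{equation}

\smallskip
\emph{Step 5: conclusion.}
We have $\PP(\widetilde W\le z-h)\le\PP(W\le z)\le\PP(\widetilde W\le z+h)$ and $\Phi(z+h)-\Phi(z-h)\le Ch/w(z)$. Combining these with Theorem \ref{thm.main}, \eqref{three} and $h\le K\Lambda$, we get
\[
\|D\|_w\le C_1(K+c_n/K)\Lambda\qquad\text{if }\gamma\le\gamma_0,
\]
where $C_1=C_1(p)\ge1$. Choose $K=2C_1$. If $\gamma>\gamma_0$, then \eqref{crude} gives $\|D\|_w\le C(1+1/\gamma_0)\Lambda$.

Hence every standardized array of order $n$ satisfies $\|D\|_w\le(C(p)+c_n/2)\Lambda$. As $c_n$ is nondecreasing in $n$, this implies $c_n\le C(p)+c_n/2$. Since $c_n$ is finite, $c_n\le2C(p)$, which is \eqref{comb.general}.
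\end{proof}

\subsection{Mean-field classical $N$-vector models}\label{subsec.meanfield}

Let $N\ge2$ and $\beta>N$, and let $\mu$ be the uniform law on the sphere $\mathbb S^{N-1}$. Put $S_n=\sigma_1+\dots+\sigma_n$, where $(\sigma_1,\dots,\sigma_n)$ has density proportional to $\exp(\beta|S_n|^2/(2n))$ with respect to $\mu^{\otimes n}$. For a unit vector $e_1$, let
\[
\psi(r)=\log\int e^{r\langle e_1,\sigma\rangle}\dx\mu(\sigma).
\]
The derivative $\psi'$ is the ratio of modified Bessel functions denoted by $f$ in \cite{tt}. As recorded in \cite[Section 3.1]{tt}, the equation $r=\beta\psi'(r)$ has a unique positive root $b$, and $0<\beta\psi''(b)<1$. Define
\[
W=\frac{\sqrt n}{B}\left(\frac{\beta^2|S_n|^2}{n^2b^2}-1\right),\qquad B^2=\frac{4\beta^2\psi''(b)}{b^2(1-\beta\psi''(b))}.
\]
This is the normalization of \cite{tt}, because $\psi''(r)=1-(N-1)\psi'(r)/r-\psi'(r)^2$. Theorem 3.1 of \cite{tt} bounds $|D(z)|$ by $C(N,\beta,p)n^{-1/2}(1+|z|)^{-p}$ for each $p\ge1$.

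\begin{theorem}\label{thm.meanfield}
Let $N\ge2$ and $\beta>N$. There are $C,c>0$, depending only on $N$ and $\beta$, such that for all $n\ge1$ and $z\in\R$,
\[
|\PP(W\le z)-\Phi(z)|\le\frac{Ce^{-cz^2}}{\sqrt n}.
\]
\end{theorem}

\begin{proof}
The proof of \cite[Theorem 3.1]{tt} constructs an exchangeable pair satisfying \eqref{reg} with $|\Delta|\le a:=Cn^{-1/2}$ and $\delta_1+\delta_2\le Cn^{-1/2}$. Take $\Delta^*=a$. Since $\|W\|_2\le1+\delta_1+\delta_2$, we get $\delta_3\le a(\|W\|_2+\delta_2)\le Cn^{-1/2}$.

We bound the tail of $W$ by the classical Gaussian transform (cf.\ Ellis and Newman \cite{en}). Let $Z$ be an independent standard normal vector in $\R^N$. Completing the square shows that $X=\beta S_n/n+\sqrt{\beta/n}\,Z$ has density proportional to $e^{-n\Psi(|x|)}$, where $\Psi(r)=r^2/(2\beta)-\psi(r)$.

The only positive critical point of $\Psi$ is $b$. Moreover $\Psi''(b)>0$, and $\Psi(r)\sim r^2/(2\beta)$ as $r\to\infty$. Hence
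\[
c(r-b)^2\le\Psi(r)-\Psi(b)\le C(r-b)^2,\qquad r\ge0.
\]
In polar coordinates, this shows that the density of $\sqrt n(|X|-b)$ at $u$ is at most $C(1+|u|)^{N-1}e^{-cu^2}$. Since $|S_n|\le n$,
\[
|W|\le C\sqrt n\,\big|\beta|S_n|/n-b\big|\le C\big(\sqrt n\,\big||X|-b\big|+|Z|\big).
\]
So $G(t)\le Ce^{-4c_0t^2}$ for $t\ge0$, with some $c_0=c_0(N,\beta)\in(0,1/4]$.

The function $w(t)=(1+|t|)^2e^{c_0t^2}$ is a $2$-weight. By \eqref{VJ} and \eqref{Gam}, $\|V\|_w+\|J\|_w+\|\Gamma\|_w\le Cn^{-1/2}$. The result follows from Theorem \ref{thm.main}.
\end{proof}

\appendix
\section{}\label{sec.app}

We first discuss optimality, and then prove Lemmas \ref{lem.weight}--\ref{lem.L2}.

\begin{remark}\label{rem.sharp}
The exponents in \eqref{L2.bound} are optimal, even if the error terms are enlarged to the whole bracket in \eqref{tt.bound}. Denote that bracket by $\mathcal B$.

Let $Z,Z''$ be independent standard normal variables, and put $Z'=(1-\tau)Z+\sqrt{2\tau-\tau^2}\,Z''$. Then $(Z,Z')$ is exchangeable, $Z-Z'$ is centered normal with variance $2\tau$, and
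\[
\frac1{2\tau}\E\big((Z-Z')^2|Z\big)=1+\frac\tau2(Z^2-1).
\]
Fix $L\ge1$ and a large $z$. Let $\xi$ be an independent Bernoulli variable with mean $\theta=Lz^{-2p}$, and take $a=\tau^{2/5}$. In both examples below, $L\le M\le C(p)L$, and the last three terms of $\mathcal B$ tend to $0$ as $\tau\to0$.

(i) Let $(W,W')=(Z+z\xi,Z'+z\xi)$. Then $R=\tau z\E(\xi|W)$, so $\delta_2\le z\sqrt\theta$, while $\delta_1\to0$ as $\tau\to0$. Thus $\mathcal B\le2z\sqrt\theta$ for small $\tau$, and
\[
|D(z)|\ge\theta/2-\bar\Phi(z)\ge\theta/4\ge c(p)\sqrt M\,\mathcal B\,z^{-p-1}.
\]

(ii) Let $(W,W')=(1+z\xi)(Z,Z')$. Then $R=0$ and $\limsup_{\tau\to0}\delta_1\le3z^2\sqrt\theta$. Thus $\mathcal B\le4z^2\sqrt\theta$ for small $\tau$, and
\[
|D(z)|\ge\theta\bar\Phi(1)-\bar\Phi(z)\ge\theta/10\ge c(p)\sqrt M\,\mathcal B\,z^{-p-2}.
\]

Letting $z\to\infty$ shows that neither $p+1$ nor $p+2$ can be increased. Letting $L\to\infty$ shows that, with these exponents, $\sqrt M$ cannot be replaced by a smaller power of $M$.
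\end{remark}

\begin{remark}\label{rem.L1}
If the $L^2$ norm in $\delta_1$ is replaced by the $L^1$ norm, no factor decaying in $z$ is possible, even when $R=0$ and $\Delta$ is bounded.

Fix $z\ge1$. Let $\mu_0$ be the standardized symmetric binomial law with $n$ trials and span $h=2/\sqrt n$, where $n$ is large. Let $H=[x,y]$ be the largest subinterval of $[z,z+1/z]$ with endpoints in the support. Form $\mu$ by moving half of the mass of each point of $H$ to $\{x,y\}$, preserving its mean. Let $W$ have law $\mu$, so that $\E W=0$ and $1\le\E W^2\le2$. For small $\tau$, define a pair by
\[
\PP(W=u,W'=u+h)=\PP(W=u+h,W'=u)=\tau m(u)/h
\]
for $u$ in the support, with the remaining mass on the diagonal. Then $R=0$ and $|\Delta|\le h$. The function $T(u)=\E(\Delta^2|W=u)/(2\tau)$ satisfies
\[
\mu(u)T(u)=\frac h2\big(m(u)+m(u-h)\big).
\]
If $m$ is replaced by the corresponding function $m_0$ of $\mu_0$, the right side equals $\mu_0(u)$. Moreover $m=m_0$ off $[x,y)$, and $|m-m_0|\le(z+1)\mu_0(H)$. Hence
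\[
\E|1-T(W)|\le\sum_u|\mu(u)-\mu_0(u)|+h\sum_u|m(u)-m_0(u)|\le3\mu_0(H).
\]
Also $h\le\mu_0(H)$ for large $n$. But $\mu$ has an atom of mass at least $\mu_0(H)/4$ in $H$, so
\[
\sup_{t\ge z-1}|D(t)|\ge\frac{\mu_0(H)}8\ge\frac1{48}\big(\E|1-T(W)|+3h\big).
\]
As $z$ is arbitrary, the claim follows. In particular, the $L^1$ bound of \cite{eich}, in the form quoted as \cite[Theorem 1.1]{tt}, cannot hold with a constant that stays bounded for $1\le\E W^2\le2$.
\end{remark}

\begin{proof}[Proof of Lemma \ref{lem.weight}]
If $s\in I_t$, then $|s-t|\le1$, which gives the bounds on $\ell_s/\ell_t$. By \eqref{weight},
\[
|\log w(s)-\log w(t)|\le\ell_t\big(\kappa+(1+|t|)/2\big)\le\kappa+1.
\]
Both inequalities in \eqref{growth} follow by integrating \eqref{weight}. For the upper one, use $\kappa+u/2\le2u/3+(\kappa-u/6)_+$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.local}]
Constants in this proof depend only on $\kappa$. We begin with the second inequality. For $t\ge0$,
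\[
m(t)=t\PP(W>t)+\int_t^\infty\PP(W>s)\dx s.
\]
The analogous formula with left tails holds for $t<0$. Subtracting the same formulas for the normal law and using \eqref{growth}, we get
\[
|m(t)-\varphi(t)|\le\|D\|_w\left(\frac{|t|}{w(t)}+\int_{|t|}^\infty\frac{\dx s}{w(s)}\right)\le\frac{2\|D\|_w}{\ell_tw(t)}.
\]
Since $\nu((x,y])=D(y)-D(x)-\int_x^y(m-\varphi)$, Lemma \ref{lem.weight} gives $\|A\|_w\le C\|D\|_w$.

For the first inequality, let
\[
q(x)=\frac{\bar\Phi(x)}{\varphi(x)}=\int_0^\infty e^{-xu-u^2/2}\dx u,\qquad
f_z(x)=\begin{cases}\bar\Phi(z)q(-x),&x\le z,\\ \Phi(z)q(x),&x>z.\end{cases}
\]
With $f_z'$ denoting the left derivative, $f_z$ solves Stein's equation
\[
f_z'(x)-xf_z(x)=\one(x\le z)-\Phi(z)
\]
for all $x$. For $j=1,2$, differentiation under the integral shows that
\[
|q^{(j)}(x)|\le\begin{cases}C(1+x)^{-j-1},&x\ge0,\\ C(1+|x|)^je^{x^2/2},&x\le0.\end{cases}
\]
We combine this with $\bar\Phi(z)\le Ce^{-z^2/2}/(1+z)$ for $z\ge0$, and with the symmetry $f_z(x)=f_{-z}(-x)$. For all $z$ and all $x\ne z$, the result is
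\begin{equation}\label{fz}
|f_z'(x)|+\ell_x|f_z''(x)|\le Cu_z(x),\qquad u_z(x):=\begin{cases}e^{-(z^2-x^2)/2},&|x|\le|z|,\\(1+|x|)^{-2},&|x|>|z|.\end{cases}
\end{equation}
In particular, $f_z'$ is bounded and integrable. Since $0\le m\le\E|W|$, Fubini's theorem gives $\E W(f_z(W)-f_z(0))=\int f_z'm$. Thus
\begin{equation}\label{rep}
D(z)=\int f_z'\dx\nu-f_z(0)\E W.
\end{equation}
By \eqref{growth}, $f_z(0)=q(0)\bar\Phi(|z|)\le C/w(z)$.

Define points $x_j$, $j\in\mathbb Z$, by $x_0=z$ and $\int_{x_j}^{x_{j+1}}(1+|x|)\dx x=1/2$. The cells $H_j=(x_j,x_{j+1}]$ partition $\R$. Their lengths satisfy $\ell_x/3\le|H_j|\le\ell_x$ for every $x$ in the closure of $H_j$. In particular, $H_j\subset I_{x_j}$. On $H_j$, the function $f_z'$ is the restriction of a smooth function, so
\[
\int_{H_j}f_z'\dx\nu=f_z'(x_j+)\nu(H_j)+\int_{H_j}f_z''(s)\,\nu((s,x_{j+1}])\dx s.
\]
Also
\[
|f_z'(x_j+)|\le\frac1{|H_j|}\int_{H_j}|f_z'|+\int_{H_j}|f_z''|.
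\]
By \eqref{fz} and Lemma \ref{lem.weight},
\[
\left|\int_{H_j}f_z'\dx\nu\right|\le CA(x_j)\int_{H_j}\frac{u_z(x)}{\ell_x}\dx x\le C\|A\|_w\int_{H_j}\frac{u_z(x)}{\ell_xw(x)}\dx x.
\]
Finally, \eqref{growth} gives
\[
w(z)\int_\R\frac{u_z(x)}{\ell_xw(x)}\dx x\le C\int_0^{|z|}(1+x)e^{-(z^2-x^2)/6}\dx x+2\int_{|z|}^\infty\frac{(1+|z|)^2}{(1+x)^3}\dx x\le C.
\]
Summing over $j$ and using \eqref{rep} proves the first inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.compare}]
Let $F$ be an integrable antisymmetric function of $(W,W')$. By exchangeability, $\E F=0$ and $\E F\one(W>t,W'>t)=0$. Hence
\begin{equation}\label{cross}
\E F\one(W'\le t<W)=\E F\one(W>t)=-\E F\one(W\le t).
\end{equation}
Put $k(t)=\tau^{-1}\E\Delta\one(W'\le t<W)$. Taking $F=\Delta$ and using \eqref{reg}, we get
\begin{equation}\label{flux}
k(t)=\E(W-R/\tau)\one(W>t)=-\E(W-R/\tau)\one(W\le t).
\end{equation}
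Therefore $\ell_t|k(t)-m(t)|\le\Gamma(t)$ and $|\E W|=|\E R|/\tau\le\Gamma(0)$. Since $J(t)\le\ell_tk(t)$, we obtain \eqref{Jm}.

Let $I=(x,y]\subset I_t$. By Lemma \ref{lem.weight}, $\int_I|k-m|\le6\sup_{I_t}\Gamma$. So \eqref{VA} will follow from
\begin{equation}\label{trap}
\left|\frac1{2\tau}\E\Delta^2\one(|\Delta|\le\ell_t)\one(W\in I)-\int_Ik\right|\le12\sup_{I_t}J.
\end{equation}
By exchangeability and Fubini's theorem, the two terms on the left are $\tau^{-1}\E\Delta L_1\one(0<\Delta\le\ell_t)$ and $\tau^{-1}\E\Delta L_2\one(\Delta>0)$, where
\[
L_1=\frac\Delta2\big(\one(W\in I)+\one(W'\in I)\big),\qquad L_2=\big|I\cap[W',W)\big|.
\]

Suppose that $\Delta>0$. Then $L_1,L_2\in[0,\Delta]$. If neither $x$ nor $y$ belongs to $[W',W)$, then $W$ and $W'$ lie in the same one of the sets $(-\infty,x]$, $I$ and $(y,\infty)$, and so $L_1=L_2$. Thus the event $\{0<\Delta\le\ell_t\}$ contributes at most
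\[
\sum_{s\in\{x,y\}}\frac1\tau\E\Delta^2\one(\Delta\le\ell_t)\one(W'\le s<W)\le3\big(J(x)+J(y)\big)
\]
to the left side of \eqref{trap}. The event $\{\Delta>\ell_t\}$ contributes
\[
\int_I\frac1\tau\E\Delta\one(\Delta>\ell_t)\one(W'\le s<W)\dx s\le\frac3{\ell_t}\int_IJ(s)\dx s\le6\sup_{I_t}J.
\]
This proves \eqref{trap}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.L2}]
Inequality \eqref{Gam} follows from the Cauchy--Schwarz inequality.

Next, apply \eqref{cross} to $F=\Delta\Delta^*$, using the right tail when $s\ge0$ and the left tail when $s<0$. This gives
\[
J(s)\le J^*(s):=\frac1\tau\E\Delta^2\one(W'\le s<W)\le\frac1\tau\E\Delta\Delta^*\one(W'\le s<W)\le\delta_3\sqrt{G(|s|)}.
\]
By the Cauchy--Schwarz inequality and exchangeability,
\[
V(t)\le\delta_1\sqrt{\PP(W\in I_t)}+\frac1{2\tau}\E\Delta^2\one(\Delta>\ell_t)\big(\one(W\in I_t)+\one(W'\in I_t)\big).
\]
If $\Delta>\ell_t$ and one of $W,W'$ lies in $I_t$, then $[W',W)$ contains a point $t+j\ell_t$ with $j\in\{-2,-1,0,1\}$. So the last term is at most $\sum_{j=-2}^1J^*(t+j\ell_t)$. This proves \eqref{VJ}.

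For \eqref{tail}, let $t\ge1$ and $f(x)=\operatorname{sgn}(x)\min\{(|x|-t)_+,t\}$. This function is $1$-Lipschitz, is bounded by $t$, and vanishes on $[-t,t]$. By exchangeability and \eqref{reg},
\begin{align*}
2t^2G(2t)\le\E Wf(W)&=\frac1{2\tau}\E\Delta\big(f(W)-f(W')\big)+\frac1\tau\E Rf(W)\\
&\le\frac1\tau\E\Delta^2\one(|W|\ge t)+\frac t\tau\E|R|\one(|W|\ge t)\\
&\le2G(t)+(2\delta_1+t\delta_2)\sqrt{G(t)}.
\end{align*}
Since $G(t)\le Mt^{-2p}$, we obtain
\[
G(2t)\le t^{-2}G(t)+C(p)\eta(2t),\qquad t\ge1.
\]
We also have $G\le1$ and $\eta(t)\le C(p)\eta(2t)$. Induction on the integer $j\ge0$ now gives
\[
G(t)\le C(p,j)\big((1+t)^{-2j}+\eta(t)\big),\qquad t\ge0.
\]
Taking $j=\lceil p+2\rceil$ proves \eqref{tail}.
\end{proof}

\end{document}
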